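# An elementary proof of a corrected limit theorem for the deep change-point Cox model with current status data

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Feng, Wu and Tong (2026) fit a change-point Cox model to current status data using splines and deep neural networks. Their main theorem states that the regression estimator is efficient and that the change-point estimator has a compound Poisson-type limit at rate $n$. We give a short proof of a corrected form of this theorem, without chaining, Donsker theorems or the Skorokhod topology. The printed statement cannot be proved in full: we construct a distribution that meets its hypotheses but under which the regression estimator is not $\sqrt n$-consistent. Under somewhat stronger regularity conditions, we prove the change-point limit for the exact maximizer and show that efficiency is equivalent to one score condition. A one-step correction removes that condition when the least favorable direction is smooth.

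**Keywords** Change point · Compound Poisson process · Current status data · Deep neural network · Semiparametric efficiency

## 1 Introduction

Threshold models describe risks that change abruptly when a covariate, such as age, passes an unknown value. Inference in these models involves two scales: $n^{-1/2}$ for the regression coefficients and $n^{-1}$ for the threshold.

For right-censored data, Pons (2003) derived both limits in the Cox model, and Kosorok and Song (2007) treated transformation models. The usual route to the threshold limit passes through weak convergence of a jump process and a continuity theorem for its smallest maximizer (Lan et al. 2009; Seijo and Sen 2011).

For current status data, Huang (1996) proved efficiency in the linear Cox model. Network components were introduced by Zhong et al. (2022) under right censoring and by Wu et al. (2024) for current status data. Huang et al. (2026), hereafter HFWT, added a change point. Their main result, Theorem 5, follows separate theorems on identifiability, componentwise rates, asymptotic independence and the efficient score. Their proofs are in a supplement that we have not seen, so our comparison is with this outline and with the earlier literature.

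Networks create two difficulties. First, they may overfit the few observations that determine the threshold; Qian et al. (2024) propose cross-fitting for a related problem. Second, a network maximizer need not solve the likelihood equation in the least favorable direction, as Yan et al. (2025) point out.

This paper makes three contributions.

(i) We obtain the change-point limit by conditioning. The fit sees the threshold covariate only through group labels, so it cannot tell which observations lie near the threshold. We know of no earlier use of this argument for this problem.

(ii) We obtain an expansion of the regression estimator from Bernstein's inequality and one Taylor expansion. The nuisance functions never have to be identified separately.

(iii) We show that the efficiency claim is false without a further condition, identify the necessary and sufficient one, and give a correction that avoids it.

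Our result therefore falls short of the printed statement. One added condition is unavoidable by (iii). The other differences are listed in Section 3, and we do not claim that they are all necessary.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix, where Sections A.1–A.3 contain the whole proof of the corrected theorem.

## 2 Model specification and methodology

### 2.1 Network and spline classes

Let $\mathcal G$ be the class of ReLU networks on $[0,1]^r$ with $K$ hidden layers of widths $p_1,\dots,p_K$ and supremum norm at most $D$. All weights and biases lie in $[-1,1]$, and at most $s$ of them are nonzero.

Let $\mathcal H$ be the composite Hölder class of Schmidt-Hieber (2020). Its members are compositions $f_q\circ\cdots\circ f_0$, where each coordinate of $f_i$ depends on at most $\tilde d_i$ variables and lies in a Hölder ball of smoothness $\kappa_i$ and radius $B$. Put
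$$\tilde\kappa_i=\kappa_i\prod_{j>i}(\kappa_j\wedge1),\qquad \alpha_n=\max_i n^{-\tilde\kappa_i/(2\tilde\kappa_i+\tilde d_i)}.$$

Let $\mathcal F$ consist of the splines $\Lambda$ of degree $\ell$ on $[L_U,R_U]$ that are nonnegative combinations of the constant function and the integrated B-splines, subject to $A^{-1}\le\Lambda\le A$ for a fixed $A$.

### 2.2 Model and estimation

We observe $n$ independent copies of $(\Delta,W,E)$, where $W=(U,X,Z)$. Here $U$ is the examination time, $\Delta$ indicates failure by time $U$, $X\in\mathbb R^p$ and $Z\in[0,1]^r$ are covariates, and $E$ is the threshold covariate.

Write $\theta=(\beta^\top,\gamma^\top)^\top$, $\xi=(\Lambda,\theta,g,h)$, $\eta=(\xi,\zeta)$ and $J_\zeta=1\{E>\zeta\}$. Define
$$\phi_\xi(W,j)=\log\Lambda(U)+\beta^\top X+g(Z)+j\{\gamma^\top X+h(Z)\},\qquad \phi_\eta=\phi_\xi(W,J_\zeta).$$
A subscript $0$ marks true values, and $J=J_{\zeta_0}$. With $F(x)=1-\exp(-e^x)$, the model says that $\Pr(\Delta=1\mid W,E)=F(\phi_0)$. The log-likelihood is
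$$\ell_n(\eta)=\mathbb P_n m(\phi_\eta),\qquad m(x)=\Delta\log F(x)+(1-\Delta)\log\{1-F(x)\},$$
where $\mathbb P_n$ is the empirical mean.

Let $\hat\eta_n$ be any measurable maximizer of $\ell_n$ over $\Xi\times\mathbb R$, where $\Xi=\mathcal F\times\Theta\times\mathcal G^2$ and $\Theta\subset\mathbb R^{2p}$ is compact. Write $\hat\phi=\phi_{\hat\eta_n}$. The likelihood is constant in $\zeta$ between consecutive $E_i$, and we take $\hat\zeta_n$ to be the left endpoint of its interval.

## 3 Asymptotic properties

We write $Pf$ for the mean of $f$ and $\|f\|$ for its $L^2(P)$ norm, holding estimated quantities fixed. Dots denote derivatives, and $\lesssim$ denotes inequality up to a constant.

Put $\tilde X(\zeta)=(X^\top,X^\top J_\zeta)^\top$, $\tilde X=\tilde X(\zeta_0)$ and $\omega=\dot m(\phi_0)^2$. Let $\mathcal T$ be the $L^2$ closure of the functions $a(U)+b(Z)+c(Z)J$ with square-integrable $a,b,c$. The least favorable direction $w_*$ is the componentwise projection of $\tilde X$ on $\mathcal T$ in $L^2(\omega\,dP)$. Define
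$$X^*=\tilde X-w_*,\qquad \ell^*=\dot m(\phi_0)X^*,\qquad I=P(\omega X^*X^{*\top}).$$
Thus $\ell^*$ is the efficient score and $I$ is the information matrix.

Assigning an observation to the wrong regime changes its log-likelihood by
$$\Gamma=m\{\phi_{\xi_0}(W,1-J)\}-m(\phi_0).$$
Take a Poisson process on $\mathbb R$ whose rate is the density $f_E(\zeta_0)$ of $E$ at $\zeta_0$. Mark its points independently, using the law of $\Gamma$ given $E=\zeta_0+$ on the right of zero and given $E=\zeta_0-$ on the left. Let $Q(v)$ be the sum of the marks in $(0,v]$ if $v\ge0$, and in $(v,0]$ if $v<0$.

We use the following conditions.

**(H1)** $g_0,h_0\in\mathcal H$ and $n\alpha_n^4\to0$. Also $D\ge B\vee1$, $s\asymp n\alpha_n^2\log n$, $n\alpha_n^2\lesssim\min p_k\le\max p_k\lesssim n$, and $C_{\mathcal H}\log n\le K\lesssim\log n$ for a sufficiently large constant $C_{\mathcal H}$.

**(H2)** For some $u\ge1$, $\Lambda_0^{(u)}$ is Lipschitz. On $[L_U,R_U]$ we have $\Lambda_0'>0$ and $A^{-1}<\Lambda_0<A$. The splines have degree $\ell\ge u$ and $O(n^\nu)$ knots with spacing $O(n^{-\nu})$, where $(2u+1)^{-1}<\nu<(2u)^{-1}$.

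**(H3)** $U\in[L_U,R_U]$, $X$ is bounded, and $\theta_0$ is interior to $\Theta$.

**(H4)** $\Pr\{\gamma_0^\top X+h_0(Z)\ne0\}>0$.

**(H5)** On some interval $[\zeta_0-2\rho,\zeta_0+2\rho]$, $E$ has a conditional density $f(e\mid W)$ that lies between two positive constants and is continuous at $e=\zeta_0$.

**(H6)** The law of $\Gamma$ has no atoms.

**(H7)** $I$ is nonsingular and $w_*$ is bounded.

Three points in HFWT need interpretation. Their condition (C1) omits the lower bounds on $K$ and $s$ needed for approximation. Their nuisance direction $b(Z)$ must include $c(Z)J$, since $h$ is estimated. Finally, the series defining their $\tilde Q$ sums to a deterministic function; our $Q$ is the compound Poisson process to which their text refers.

The following requirements go beyond their conditions (C1)–(C11).

- We read (C3) and (C7) as confining the search to a bounded set. We also require $\Lambda_0'>0$ and $\ell\ge u$.
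- Condition (H5) is a conditional version of (C10). The two agree when $E$ is independent of $W$.
- Condition (H6) excludes ties between steps of $Q$. It holds if $U$ is continuous given $(X,Z)$ and $\gamma_0^\top X+h_0(Z)\neq0$ almost surely. Indeed, strict concavity of $m$ then makes $\Gamma$ strictly monotone in $U$.
- Boundedness of $w_*$ holds under (H5) if $(U,Z)$ has a density bounded above and below relative to the product of its marginals. The sum space defining $\mathcal T$ is then closed. The normal equations express the $U$ part and the $(Z,J)$ part of $w_*$ as bounded conditional means.

Their centering condition (C8) is not used.

Set
$$\delta_n=\alpha_n\log^2n+n^{(\nu-1)/2}\log n.$$
Since $\alpha_n$ is a power of $n$ and $\nu<1/2$, we have $\delta_n^2=o(n^{-1/2})$. The sieve contains a deterministic point $\eta_n$, with components $\theta_0$ and $\zeta_0$, such that $\|\phi_{\eta_n}-\phi_0\|_\infty\lesssim\delta_n$ (Section A.1). Let
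$$e_\xi(W)=\sum_{j=0}^1|\phi_\xi(W,j)-\phi_{\xi_0}(W,j)|.$$

**Theorem 1** (Convergence rate). *Under (H1)–(H5) there is a constant $C_0$ such that, with probability tending to one, every $\eta\in\Xi\times\mathbb R$ with $\ell_n(\eta)\ge\ell_n(\eta_n)$ satisfies*
$$\|\phi_\eta-\phi_0\|\le C_0\delta_n,\qquad |\zeta-\zeta_0|\le C_0\delta_n^2,\qquad \mathbb P_ne_\xi\le C_0\delta_n.$$

This preliminary rate for $\zeta$ already suffices for the regression parameter. The next theorem gives the exact rate.

**Theorem 2** (Change point and asymptotic independence). *Under (H1)–(H5), $n(\hat\zeta_n-\zeta_0)=O_P(1)$. If (H6) also holds, then*
$$n(\hat\zeta_n-\zeta_0)\xrightarrow{d}v^*:=\min\operatorname*{arg\,max}_vQ(v).$$
*Under (H1)–(H7), this holds jointly with $\sqrt n\,\mathbb P_n\ell^*\xrightarrow{d}N(0,I)$, and the two limits are independent.*

**Theorem 3** (Semiparametric efficiency). *Let $R_n=\mathbb P_n\{\dot m(\hat\phi)w_*\}$. Under (H1)–(H5) and (H7),*
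$$I(\hat\theta_n-\theta_0)=\mathbb P_n\ell^*+R_n+O_P(\delta_n^2).\tag{1}$$
*Hence $\hat\theta_n$ is efficient, meaning asymptotically linear with influence function $I^{-1}\ell^*$, if and only if*
$$R_n=o_P(n^{-1/2}).\tag{S}$$
*In that case $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I^{-1})$, and under (H6) it is asymptotically independent of $n(\hat\zeta_n-\zeta_0)$.*

Theorems 2 and 3 form the corrected version of HFWT's Theorem 5. Condition (S) is an approximate likelihood equation in the direction $w_*$. It does not follow from the other hypotheses.

**Proposition 1** (Counterexample). *Take $p=r=1$, $u=2$, equally spaced knots on $[1,2]$, $\Theta=[-1,1]^2$ and $A$ large. Let $\mathcal H$ be the Lipschitz ball of radius $2$, so that $\alpha_n=n^{-1/3}$. For any sieve sizes allowed by (H1)–(H2), some distribution satisfies (H1)–(H7) and (C1)–(C11), read as above, while $\sqrt n(\hat\theta_n-\theta_0)$ is not bounded in probability. This holds for every choice of maximizer, and also when the bounds $\Theta$ and $A$ are removed from the search.*

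The cause is smoothing bias, which is familiar in partially linear models (Rice 1986; Donald and Newey 1994): (C1)–(C11) place no smoothness requirement on $w_*$.

When $w_*$ can be approximated, the classical one-step correction (Bickel et al. 1993) removes $R_n$. Let $\mathcal W(\zeta)$ consist of the functions $a(U)+b(Z)+c(Z)J_\zeta$, where $b,c\in\mathcal G$ and $a$ is any spline of the given degree and knots with $|a|\le A$. Put $\hat\omega=\dot m(\hat\phi)^2$ and $\hat X=\tilde X(\hat\zeta_n)$. Let $\hat w_k$ minimize $\mathbb P_n\{\hat\omega(\hat X_k-w)^2\}$ over $w\in\mathcal W(\hat\zeta_n)$, and define
$$\hat I=\mathbb P_n\{\hat\omega(\hat X-\hat w)(\hat X-\hat w)^\top\},\qquad \check\theta_n=\hat\theta_n-\hat I^{-1}\mathbb P_n\{\dot m(\hat\phi)\hat w\}.$$

**Proposition 2** (One-step correction). *Assume (H1)–(H7), and let $\tau_n=\max_k\inf_{w\in\mathcal W(\zeta_0)}\|w-w_{*k}\|$. If $\sqrt n\,\delta_n\tau_n\to0$, then $\check\theta_n$ is efficient and asymptotically independent of $\hat\zeta_n$, whether or not (S) holds.*

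In particular, $\tau_n=O(n^{-1/4})$ is enough.

## 4 Concluding remarks

The two estimators depend on the networks in different ways. The change-point limit needs only bounded fits whose average error tends to zero and which see $E$ through the labels alone. Efficiency also needs (S). We do not know whether the exact maximizer over the sparse class $\mathcal G$ satisfies (S) whenever $w_*$ is smooth. The obstacle is that a perturbation of the fitted network may exceed the sparsity budget.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. All predictors $\phi_\eta$ lie in a fixed compact interval. There $m$ has three bounded derivatives, and $|\dot m|$, $\dot F$, $F$ and $1-F$ are bounded away from zero. We use the likelihood identities
$$\mathbb E\{\dot m(\phi_0)\mid W,E\}=0,\qquad \mathbb E\{\ddot m(\phi_0)+\omega\mid W,E\}=0.\tag{2}$$
The Kullback–Leibler divergence between the Bernoulli laws involved is comparable to the squared difference of their means. Hence
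$$P\{m(\phi_0)-m(\phi_\eta)\}\asymp\|\phi_\eta-\phi_0\|^2.\tag{3}$$

### A.1 Proof of Theorem 1

We quote three facts about the sieves, valid under (H1)–(H2).

1. Each member of $\mathcal H$ is within $O(\alpha_n)$ of $\mathcal G$ in supremum norm (Schmidt-Hieber 2020, proof of Theorem 1).
2. $\mathcal G$ has a $1/n$-net in supremum norm of log-cardinality $O(sK\log n)=O(n\alpha_n^2\log^3n)$ (ibid., Lemma 5).
3. A function with a Lipschitz $(u-1)$th derivative is uniformly within $O(n^{-u\nu})$ of a spline of degree $\ell-1$. On the support of any B-spline, a spline differs from the corresponding coefficient by at most a constant times its oscillation there (de Boor 2001, Chapters XI–XII).

Apply the third fact to $\Lambda_0'>0$. The coefficients are positive for large $n$, so integration gives a member of $\mathcal F$ within $O(n^{-u\nu})$ of $\Lambda_0$. Since $u\nu>(1-\nu)/2$, this and the first fact provide $\eta_n$.

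Call a uniformly bounded sequence of function classes *small* if it is covered by $\exp\{O(n\delta_n^2)\}$ brackets $[f^-,f^+]$ with $P(f^+-f^-)=O(1/n)$. The following classes are small:

- $\mathcal G$, by the second fact;
- bounded sets of splines or of linear functions of $X$, because their dimension is $O(n^\nu)$;
- $\{J_\zeta:\zeta\in\mathbb R\}$, using quantiles of $E$;
- any polynomial number of uniformly bounded functions.

A fixed Lipschitz function of finitely many small classes is small. This covers every use of the following standard lemma.

**Lemma 1.** *For a small class there is a constant $C$ such that, with probability tending to one, all its members satisfy*
$$|(\mathbb P_n-P)f|\le C\delta_n(\|f\|+\delta_n).$$

*Proof.* Truncate the brackets so that they are uniformly bounded. By Bernstein's inequality, an endpoint $f$ satisfies $|(\mathbb P_n-P)f|\lesssim\|f\|\sqrt{x/n}+x/n$ outside an event of probability $2e^{-x}$. Take $x$ to be a large multiple of $n\delta_n^2$ and sum over the endpoints. For $f\in[f^-,f^+]$, we have $\|f^\pm\|\le\|f\|+Cn^{-1/2}$ and
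$$(\mathbb P_n-P)f^--C/n\le(\mathbb P_n-P)f\le(\mathbb P_n-P)f^++C/n.\qquad\square$$

Suppose $\ell_n(\eta)\ge\ell_n(\eta_n)$, and put $d=\|\phi_\eta-\phi_0\|$. Lemma 1 for $m(\phi_\eta)-m(\phi_{\eta_n})$, together with (3), gives $d^2\lesssim\delta_nd+\delta_n^2$. Thus $d\lesssim\delta_n$.

Let $a=|\zeta-\zeta_0|\wedge\rho$. On $\{|E-\zeta_0|<a\}$ the label $J_\zeta$ is constant. The true label $J$ takes each of its values there with conditional probability at least $ca$ given $W$. Therefore
$$d^2\gtrsim a\,\|\gamma_0^\top X+h_0(Z)\|^2,$$
and (H4) yields $|\zeta-\zeta_0|\lesssim\delta_n^2$.

It follows that $\Pr(J_\zeta=J=j\mid W)\ge c$ for $j=0,1$. Hence $\|e_\xi\|\lesssim d$, and Lemma 1 gives $\mathbb P_ne_\xi\lesssim\delta_n$. $\square$

### A.2 Proof of Theorem 2

**Step 1: comparing profile likelihoods.** For $|t-\zeta_0|\le\rho$, put $v_t=n|t-\zeta_0|$. Let $B_i(t)$ indicate that $E_i$ lies *strictly* between $\zeta_0$ and $t$. Define the label $J_i(t)$ to be $1-J_i$ if $B_i(t)=1$, and the true label $J_i$ otherwise. Almost surely, every such labeling is produced by a threshold. With $m_i$ denoting $m$ at $\Delta_i$, set
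$$L(t)=\max_{\xi\in\Xi}\sum_im_i\{\phi_\xi(W_i,J_i(t))\},\qquad S(t)=\sum_iB_i(t)\Gamma_i.$$

Choose a maximizer $\xi_t$ by a fixed measurable rule from the triples $(\Delta_i,W_i,J_i(t))$, $i\le n$. This is possible because the criterion is continuous on a compact parameter set. Let $\mathcal A_t$ be the $\sigma$-field generated by these triples. With $C_1$ a Lipschitz constant of $m$, put
$$\mathcal E(t,t')=C_1\sum_iB_i(t)\,e_{\xi_{t'}}(W_i).$$
Substituting $\xi_{\zeta_0}$ into the criterion for $L(t)$, and $\xi_t$ into that for $L(\zeta_0)$, gives
$$S(t)-\mathcal E(t,\zeta_0)\le L(t)-L(\zeta_0)\le S(t)+\mathcal E(t,t).\tag{4}$$

Let $\hat t=\hat\zeta_n$ if $\hat\zeta_n\le\zeta_0$, and otherwise let $\hat t$ be the first $E_i$ above $\hat\zeta_n$. Then $J_i(\hat t)=1\{E_i>\hat\zeta_n\}$, so $\hat t$ maximizes $L$. Define the event
$$G(t)=\{\mathbb P_ne_{\xi_t}\le C_0\delta_n\}\in\mathcal A_t.$$
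Theorem 1 applies to every global maximizer and to $(\xi_{\zeta_0},\zeta_0)$. Thus, with probability tending to one, $\hat t$ is an observed $E_j$ within $\rho$ of $\zeta_0$, and both $G(\hat t)$ and $G(\zeta_0)$ occur.

**Step 2: two exponential bounds.** By (H5) and Bayes' formula, the density of $E$ given $(\Delta,W)$ is bounded above and below on $[\zeta_0-2\rho,\zeta_0+2\rho]$. Given $(\Delta_i,W_i)$, therefore, each value of $J_i(t')$ has probability at least $c$, while $\{B_i(t)=1\}$ has probability at most $Cv_t/n$.

Consequently, *given $\mathcal A_{t'}$, the $B_i(t)$ are independent Bernoulli variables with means at most $Cv_t/n$, and the errors $e_{\xi_{t'}}(W_i)$ are bounded constants.* On $G(t')$ this yields
$$\mathbb E\{e^{\mathcal E(t,t')}\mid\mathcal A_{t'}\}\le\prod_i\Big\{1+\frac{Cv_t}{n}e_{\xi_{t'}}(W_i)\Big\}\le e^{C\delta_nv_t}.\tag{5}$$
By Jensen's inequality, the conditional mean of $\mathcal E(t,t')$ is at most $C\delta_nv_t$ on $G(t')$. Both bounds remain valid given $E_j=t$, because then $B_j(t)=0$ and the other observations keep their law.

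The second bound is the classical Hellinger bound for likelihood ratios (Ibragimov and Has'minskii 1981). We have $\mathbb E(e^{\Gamma/2}\mid W,E)=1-H^2(W)$, where $H(W)$ is the Hellinger distance between the laws of $\Delta$ in the two regimes. By (H4), $PH^2>0$. So (H5) gives a constant $c_1>0$ with
$$\mathbb Ee^{B_i(t)\Gamma_i/2}=1-\mathbb E\{B_i(t)H^2(W_i)\}\le1-2c_1v_t/n.$$
For $n\ge2$ it follows that
$$\mathbb E\{e^{S(t)/2}\mid E_j=t\}\le e^{-c_1v_t}.\tag{6}$$

**Step 3: summing over candidate thresholds.** Suppose events $\mathcal C(t)$ satisfy $\Pr\{\mathcal C(t)\mid E_j=t\}\le\pi(v_t)$ for all $j$. A union bound gives
$$\Pr\{\mathcal C(E_j)\text{ for some }j\text{ with }|E_j-\zeta_0|\le\rho\}\le n\int_{\zeta_0-\rho}^{\zeta_0+\rho}\pi(v_t)f_E(t)\,dt\le C\int_0^\infty\pi(v)\,dv.\tag{7}$$

By (4), $S(\hat t)+\mathcal E(\hat t,\hat t)\ge0$. So at $t=\hat t$, either $S(t)\ge-c_1v_t$ or $\mathcal E(t,t)\ge c_1v_t$. For large $n$, (5), (6) and Markov's inequality show that each of these events, intersected with $G(t)$, has probability at most $e^{-c_1v_t/2}$ given $E_j=t$. Then (7) gives
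$$\limsup_n\Pr(v_{\hat t}>M)\le Ce^{-c_1M/2}.$$
Since $\hat v:=n(\hat\zeta_n-\zeta_0)$ satisfies $|\hat v|\le v_{\hat t}$, we have $\hat v=O_P(1)$.

Next apply (7) to $\{\mathcal E(t,t)>\epsilon,\ v_t\le M\}\cap G(t)$, with $\pi(v)=C\delta_nv\epsilon^{-1}1\{v\le M\}$. Together with tightness, this shows $\mathcal E(\hat t,\hat t)=o_P(1)$. Also, $\mathcal E(t,\zeta_0)$ increases as $t$ moves away from $\zeta_0$. So (5) at $t=\zeta_0\pm M/n$ gives $\sup_{v_t\le M}\mathcal E(t,\zeta_0)=o_P(1)$.

Define $Q_n$ in the same way as $Q$, from the points $n(E_i-\zeta_0)$ with marks $\Gamma_i$. Then $Q_n(\hat v)=S(\hat t)$. Since $\hat t$ maximizes $L$, (4) now yields, for each fixed $M$,
$$Q_n(\hat v)\ge\max_{|v|\le M}Q_n(v)-o_P(1).\tag{8}$$

**Step 4: the limit.** The number of points of $Q_n$ in $[-M,M]$ is binomial with mean tending to $2Mf_E(\zeta_0)$. Given this number, the corresponding triples $(v,W,\Delta)$ are independent. Their density, relative to a fixed finite measure, is proportional to $f(\zeta_0+v/n\mid W)$. By (H5) and bounded convergence, the marked points in $[-M,M]$ converge *in total variation* to those of $Q$. Every measurable function of them therefore converges in law.

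The limiting mark laws are absolutely continuous with respect to the law of $\Gamma$. By (H6), the steps of $Q$ thus have distinct heights almost surely. The gap between the two highest steps of $Q_n$ on $[-M,M]$, taken as infinite if there is only one step, converges in law to a strictly positive variable.

Let $v_{n,M}$ and $v_M$ be the smallest maximizers of $Q_n$ and $Q$ on $[-M,M]$. On $\{|\hat v|<M\}$, apart from an event of vanishing probability, (8) puts $\hat v$ in the highest step. Being one of the points, $\hat v$ is the left endpoint of that step, so $\hat v=v_{n,M}$. Moreover $v_{n,M}\xrightarrow{d}v_M$.

The marks are nondegenerate log-likelihood ratios and so have negative means. Hence $Q(v)\to-\infty$ as $|v|\to\infty$, and $v_M=v^*$ for all large $M$, almost surely. Letting $M\to\infty$ and using tightness proves $\hat v\xrightarrow{d}v^*$.

For independence, replace each observation with $|E_i-\zeta_0|\le M/n$ by an independent draw conditioned to lie outside that window. The modified sample is independent of the marked points in the window, and hence of $v_{n,M}$. Only $O_P(1)$ observations change, so $\sqrt n\,\mathbb P_n\ell^*$ changes by $o_P(1)$. By the central limit theorem, $(\sqrt n\,\mathbb P_n\ell^*,v_{n,M})$ converges to an independent pair with laws $N(0,I)$ and that of $v_M$. Let $M\to\infty$ again. $\square$

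### A.3 Proof of Theorem 3

The function $\phi_{\hat\xi_n}(W,J)-\phi_0-(\hat\theta_n-\theta_0)^\top\tilde X$ belongs to $\mathcal T$, so it is orthogonal to $X^*$ in $L^2(\omega\,dP)$. By Theorem 1, $\hat\phi$ differs from $\phi_{\hat\xi_n}(W,J)$ only on a set of probability $O_P(\delta_n^2)$. Hence
$$P\{\omega X^*(\hat\phi-\phi_0)\}=I(\hat\theta_n-\theta_0)+O_P(\delta_n^2).\tag{9}$$

In particular $\hat\theta_n-\theta_0=O_P(\delta_n)$. With probability tending to one, $\hat\theta_n$ is therefore interior to $\Theta$, and $\mathbb P_n\{\dot m(\hat\phi)\tilde X(\hat\zeta_n)\}=0$. Lemma 1 gives $\mathbb P_n|J_{\hat\zeta_n}-J|=O_P(\delta_n^2)$, so
$$\mathbb P_n\{\dot m(\hat\phi)X^*\}=-R_n+O_P(\delta_n^2).$$

On the other hand, Lemma 1, followed by Taylor's formula and (2), gives
$$\begin{aligned}\mathbb P_n\{\dot m(\hat\phi)X^*\}-\mathbb P_n\ell^*&=P[\{\dot m(\hat\phi)-\dot m(\phi_0)\}X^*]+O_P(\delta_n^2)\\&=-P\{\omega X^*(\hat\phi-\phi_0)\}+O_P(\delta_n^2).\end{aligned}$$
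Combining these with (9) proves (1). The other claims follow from $\delta_n^2=o(n^{-1/2})$, the central limit theorem and Theorem 2. $\square$

### A.4 Proof of Proposition 1

The construction combines Le Cam's contiguity argument with a gliding hump.

Let $U$, $Z$ and $E$ be independent, with $U$ uniform on $[1,2]$, $Z$ uniform on $[0,1]$ and $E$ standard normal. Take $\Lambda_0(t)=t$, $\theta_0=0$, $\zeta_0=0$ and $h_0(z)=z-1/2$. Let $g_0$ have mean zero and Lipschitz norm at most $1$. Let $X\in\{-1,1\}$ have conditional mean $b(Z)$ given $(\Delta,U,Z,E)$, where $|b|\le1/2$. Then
$$w_*=b(Z)(1,J)^\top,\qquad I=P\{\omega(1-b^2)(1,J)^\top(1,J)\},$$
and all the stated conditions hold. It remains to choose $g_0$ and $b$.

**Step 1: reduction to a score.** Let $\eta^\circ$ maximize $\ell_n$ subject to $\theta=0$, chosen without reference to the $X_i$. Write $\phi^\circ=\phi_{\eta^\circ}$, and put
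$$V_n=\mathbb P_n\{X\dot m(\phi^\circ)\},\qquad T_n(b)=\sqrt n\,\mathbb P_n\{b(Z)\dot m(\phi^\circ)\}.$$
Moving $\beta$ from $0$ to a small constant multiple of $V_n$ shows that $\ell_n(\hat\eta_n)-\ell_n(\eta^\circ)\ge cV_n^2$.

If $\hat\theta_n$ is interior, its score vanishes, so resetting it to $0$ costs at most $C|\hat\theta_n|^2$. The resulting likelihood is at most $\ell_n(\eta^\circ)$. Hence $|\hat\theta_n|\gtrsim|V_n|$. This also holds on the boundary of $\Theta$, because $V_n$ is bounded.

Given the data other than the $X_i$, the difference $\sqrt nV_n-T_n(b)$ has mean zero and bounded variance. It therefore suffices to make $T_n(b)$ unbounded in probability. The process $T_n(\cdot)$ does not involve the $X_i$, so its law depends only on $g_0$. We write $\Pr_g$ for this law when $g_0=g$.

**Step 2: one perturbation.** Let $\psi_k(z)=\cos2\pi kz$, and fix an admissible $g$, with predictor $\phi_0$. By Theorem 1 and Bessel's inequality, on an event of probability tending to one,
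$$\sum_{k\ge1}\big(P[\{\dot m(\phi^\circ)-\dot m(\phi_0)\}\psi_k]\big)^2\lesssim\delta_n^2\lesssim n^{-2/3}\log^4n.$$
Take expectations on this event. For some deterministic $k_n\le n^{2/5}$, the $k_n$th term has expectation $O(n^{-16/15}\log^4n)=o(1/n)$. Lemma 1 then gives
$$T_n(\psi_{k_n})=\sqrt n\,\mathbb P_n\{\dot m(\phi_0)\psi_{k_n}\}+o_P(1)\tag{10}$$
under $\Pr_g$.

Put $g'=g+Mn^{-1/2}\psi_{k_n}$. For fixed $M$, the Lipschitz norm of $g'-g$ is $O(n^{-1/10})$. The likelihood ratio of the two samples has second moment at most $(1+CM^2/n)^n$, so (10) also holds under $\Pr_{g'}$.

Under $\Pr_{g'}$, the conditional mean of $\dot m(\phi_0)$ has the sign of $g'-g$ and size at least $c|g'-g|$. The leading term in (10) thus has mean at least $cM$ and variance at most $C$, with $c$ and $C$ independent of $M$ for large $n$. By Chebyshev's inequality, for any $x$ there is an $M$ such that
$$\Pr\nolimits_{g'}\{T_n(\psi_{k_n})>x\}\ge3/4\quad\text{for all large }n.$$

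**Step 3: adding the perturbations.** Start from $g^{(0)}=0$ and $n_0=1$. Step 2 gives, recursively, $n_j>n_{j-1}$, integers $k(j)$ and centered functions $g^{(j)}$ such that $g^{(j)}-g^{(j-1)}$ has Lipschitz norm at most $2^{-j}/n_{j-1}$ and
$$\Pr\nolimits_{g^{(j)}}\{T_{n_j}(\psi_{k(j)})>4^j\}\ge3/4.$$
The limit $g_0$ is admissible and satisfies $\|g_0-g^{(j)}\|_\infty\le2^{-j}/n_j$. The corresponding laws of $n_j$ observations differ by $O(2^{-j})$ in total variation. So the same events have $\Pr_{g_0}$-probability at least $1/2$ for large $j$.

Let $b_\sigma=\sum_{j\ge1}\sigma_j2^{-j-1}\psi_{k(j)}$, with independent fair signs $\sigma_j$. On the $j$th event, reversing $\sigma_j$ changes $T_{n_j}(b_\sigma)$ by more than $2^j$. Hence, for large $j$,
$$\mathbb E_\sigma\Pr\nolimits_{g_0}\{|T_{n_j}(b_\sigma)|>2^{j-1}\}\ge1/4.$$
If $T_n(b_\sigma)$ were bounded in probability for every $\sigma$, dominated convergence would send the left side to zero. Some $b=b_\sigma$ therefore has the required property.

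**Step 4: removing the bounds.** Suppose an unrestricted maximizer had a $\sqrt n$-consistent regression component. That component would lie in $\Theta$ with probability tending to one. We show that its $\Lambda$ would then lie in $[A^{-1},A]$. It would thus be a restricted maximizer, contradicting Steps 1–3.

For $\theta\in\Theta$, the functions $F(\phi_\eta)$ form a small class even without bounds on $\Lambda$. To see this, take the last point of a $1/n$-grid at which $\Lambda\le n$, if there is one. Up to that point, $\Lambda$ lies in a ball of radius $n$ in dimension $O(n^\nu)$, and $F(\phi_\eta)$ is uniformly Lipschitz in $(\Lambda,\phi_\eta-\log\Lambda)$. From the next grid point on, $F(\phi_\eta)\ge1-1/n$.

Following van de Geer (2000, Chapter 4), average the two fits: let $F(\bar\phi)=\{F(\phi_\eta)+F(\phi_{\eta_n})\}/2$. Then $\bar\phi$ is bounded, and concavity of the logarithm gives $\mathbb P_nm(\bar\phi)\ge\ell_n(\eta_n)$ at the maximizer. The argument of Section A.1 yields $\|\bar\phi-\phi_0\|\lesssim\delta_n$, so $\|F(\phi_\eta)-F(\phi_0)\|\lesssim\delta_n$.

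Since $\phi_\eta-\log\Lambda$ is bounded, there is a constant $A_0$, independent of $g_0$ and $b$, such that $A_0^{-1}\le\Lambda\le A_0$ outside a set of length $O(\delta_n^2)=o(n^{-\nu})$. By monotonicity, this set is a vanishing fraction of the two end knot intervals. On each of these, $\Lambda$ is a polynomial of fixed degree, so equivalence of norms bounds its derivative by $O(n^\nu)$. Thus $(2A_0)^{-1}\le\Lambda\le2A_0$ throughout, and $A\ge2A_0$ suffices. $\square$

### A.5 Proof of Proposition 2

For $w\in\mathcal W(\hat\zeta_n)$, put $d=w-w_{*k}$. The least squares criterion at $w$, minus its value at $w_{*k}$, is
$$\mathbb P_n\{\hat\omega d^2-2\hat\omega(\hat X_k-w_{*k})d\}=P(\hat\omega d^2)+O_P\{\delta_n(\|d\|+\delta_n)\},$$
uniformly in $w$. Here we used Lemma 1 and the bound $\|\hat\omega(\hat X_k-w_{*k})-\omega X_k^*\|=O_P(\delta_n)$. We also used $P(\omega X^*_kd)=O_P(\delta_n^2)$, which holds because $d$ agrees with a bounded member of $\mathcal T$ on $\{J_{\hat\zeta_n}=J\}$.

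Some $w$ has $\|d\|\le\tau_n+O_P(\delta_n)$, and $\hat\omega$ is bounded above and below. Hence $\|\hat w_k-w_{*k}\|=O_P(\tau_n+\delta_n)$, and Lemma 1 gives $\hat I-I=O_P(\tau_n+\delta_n)$.

Lemma 1, (2) and the Cauchy–Schwarz inequality also give $R_n=O_P(\delta_n)$ and
$$\mathbb P_n\{\dot m(\hat\phi)\hat w\}-R_n=O_P\{\delta_n(\tau_n+\delta_n)\}.$$
The correction term therefore equals $I^{-1}R_n+o_P(n^{-1/2})$. Equation (1) and Theorem 2 complete the proof. $\square$
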